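\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{informal}{Informal Version of Theorems 1 and 2}
\newtheorem*{detailed}{Theorem 1.A}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{construction}{Construction}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pist}{\pi^{\star}}
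\newcommand{\pihat}{\hat{\pi}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\Dreg}{D_{\mathrm{reg}}}
\newcommand{\Clip}{\mathcal{C}_{\mathrm{Lip}}}
\newcommand{\Rexp}{\mathsf{R}_{\mathrm{expert},L_2}}
\newcommand{\Rcost}{\mathsf{R}_{\mathrm{cost}}}
\newcommand{\eps}{\epsilon}

\title{A Short Proof of Exponential Compounding Error\\
in Continuous-Action Imitation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Simchowitz, Pfrommer and Jadbabaie that a smooth policy
imitating a smooth expert can be forced to incur execution error exponentially
larger than the achievable error on expert data, even in an exponentially stable
system. We give a short, self-contained proof. It uses a new family of systems in
which every rollout obeys an exact scalar recursion, so that the dynamical argument
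consists of two applications of the mean value theorem. The resulting bound is
slightly stronger than the original: it grows as $2^H$ in the horizon $H$, holds
with probability $1/32$, and does not involve the imitator's Lipschitz constant.
We also recover the minimax version of the theorem for general regression classes.
\end{abstract}

\section{Introduction}

In imitation learning (IL), a learner watches an expert control a system and must
then control the system itself. Its mistakes move it to states that the expert never
visited, where it may make larger mistakes. This is the \textbf{compounding error
problem}. When actions are discrete, the resulting loss is at most polynomial in the
horizon \citep{ross2010,foster2024}. \citet{spj2025}, henceforth SPJ, discovered
that when actions are continuous it can be exponential, although both the system and
the expert are smooth and stable.

Their proof has many parts. It glues a regression problem to a pair of linear
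systems, controls the Jacobian of the learned policy through the Carbery--Wright and
Paley--Zygmund inequalities, proves a quantitative unstable manifold theorem, and
imports the optimal rate for recovering Sobolev functions from random samples.
This leads to our question.
\begin{quote}
\emph{Is there a stable system in which exponential compounding can be verified by
elementary calculus?}
\end{quote}

\subsection{Contributions}

\paragraph{Contribution 1.} We construct such a system and use it to prove the main
theorem of SPJ and its constant-probability form. The proof is complete in
Section~\ref{sec:proof} and relies on no result from the literature.

\begin{informal}
There is a family of smooth, exponentially stable IL problems whose experts can be
learned from $n$ demonstrations to error $O(\eps_n)$ on the expert distribution, but
on which every learner returning an $M$-smooth policy plus state-independent noise
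incurs excess cost $\Omega(\min\{2^H\eps_n,1/M\})$ with probability at least $1/32$.
\end{informal}

The bound of SPJ is $\Omega(\min\{1.05^H\eps_n,1/(ML^2)\})$, where $L$ is the
Lipschitz constant of the policy. Their initial distribution and cost are tuned to
$L$ and $M$. Our family, initial distribution and cost are fixed before $n,H,L$ and
$M$ are chosen.

\paragraph{Contribution 2.} SPJ also state a detailed version of their theorem, which
embeds a general regression problem and asks for one-step controllability. We derive
it from the same scalar lemma.

\subsection{Proof Intuition}

The expert's job is to copy a decaying signal $b$. The learner sees its own previous
error $a$, but it sees the signal only through the sum $y=b+\sigma a$, where
$\sigma\in\{\pm1\}$ is unknown. The expert makes no errors, so the demonstrations
say nothing about $\sigma$.

To copy the signal, the learner's action $\mu(a,y)$ must have a gradient of length at
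least about $1$. Any vector in the plane has a large component along one of the two
diagonals $(1,1)$ and $(1,-1)$. Errors displace the state along $(1,\sigma)$. Hence,
for one value of $\sigma$, the learner reacts strongly to its own errors, and the
system feeds that reaction back along \emph{the same diagonal}. Differences between
errors then double at each step. An unknown function in the expert's first action
supplies an initial error of size $\eps_n$.

\subsection{Related Work}

The closest work is SPJ, and we keep their overall plan: create an error with a
noiseless regression problem, hide a binary parameter off the subspace that the expert
visits, use smoothness to constrain the learner's derivative, and compare rollouts
under shared noise. We change how each step is carried out. Rank-one error feedback
removes the need for an unstable manifold argument in the style of \citet{jin2017}.
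Comparing two consecutive time steps replaces anti-concentration
\citep{carbery2001}. A union of single-scale function classes replaces the Sobolev
recovery theorem of \citet{krieg2021}.

Several other ingredients have precedents. Bumps with independent signs are the
standard tool for nonparametric lower bounds \citep{tsybakov2009}, and
\citet{rajaraman2020} obtain IL lower bounds from states missing in the sample.
\citet{tu2022} give an open-loop unstable linear example in which behavior cloning
compounds exponentially. The leakage of past actions into observations is a known
cause of failure in practice \citep{dehaan2019,wen2020,spencer2021}, and our sum
$b+\sigma a$ is a stylized instance of it.

Later work has studied remedies, including action chunking and noise injection
\citep{zhang2026,lazzati2026} and policies that are continuous in total variation
\citep{cao2026}. We know of no other proof of the SPJ theorem.

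\subsection{Organization}
Section~\ref{sec:prelim} gives the setting, Section~\ref{sec:results} the theorems,
and Section~\ref{sec:proof} their proofs. Section~\ref{sec:discussion} discusses
scope. The Addendum treats the minimax version. Theorems are numbered as in the arXiv
version of SPJ.

\section{Preliminaries}\label{sec:prelim}

All definitions in this section and the next are those of SPJ. States and actions lie
in $\R^d$. A policy $\pi$, dynamics $f$ and initial distribution $D$ generate a
trajectory by
\[
\bx_1\sim D,\qquad \bu_t\sim\pi(\bx_t),\qquad \bx_{t+1}=f(\bx_t,\bu_t),
\]
whose law is denoted $\Pr_{\pi,f,D}$. A \textbf{problem family} $(\cP,D)$ consists of
$D$ and a set $\cP$ of instances $(\pist,f)$ with deterministic experts $\pist$. An
\textbf{algorithm} receives $n$ independent length-$H$ trajectories from
$\Pr_{\pist,f,D}$ and returns a policy $\pihat$. It may be randomized, and it may know
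the family and the cost, but it is not told the instance. The symbols $\E$ and $\Pr$
without subscripts average over the sample, the algorithm, and a fresh rollout
of~$\pihat$.

\paragraph{Further Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\be_i$ for
the standard basis vectors, and $\bu[1]$ for the first coordinate of $\bu$. A scalar
function is \emph{$M$-smooth} if it is $C^2$ and its Hessian has operator norm at most
$M$. A vector-valued function is $M$-smooth if its inner product with every unit vector
is. We set $\mean[\pi](\bx)=\E_{\bu\sim\pi(\bx)}[\bu]$. The notation $O(1)$ stands for a
universal constant.

\subsection{Compounding Error}

The class $\Clip$ consists of the costs $\cost=\sum_{t=1}^H\ell(\bx_t,\bu_t)$ for which
$\ell$ is $1$-Lipschitz with values in $[0,1]$. We compare the error on the expert
distribution with the execution error:
\begin{align*}
\Rexp(\pihat)&=\sum_{t=1}^H\Big(\E_{\pist,f,D}\,\E_{\hat\bu\sim\pihat(\bx_t)}
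\|\hat\bu-\pist(\bx_t)\|^2\Big)^{1/2},\\
\Rcost(\pihat)&=\E_{\pihat,f,D}[\cost]-\E_{\pist,f,D}[\cost].
\end{align*}

\subsection{Control-Theoretic Stability}

\begin{definition}
Let $C\ge1$ and $0\le\rho<1$. The dynamics $f$ are \emph{$(C,\rho)$-exponentially
incrementally input-to-state stable} (E-IISS) if any two trajectories, with arbitrary
initial states and inputs, obey
\[
\|\bx_{t+1}-\bx'_{t+1}\|\le C\rho^t\|\bx_1-\bx'_1\|
+\sum_{j=1}^tC\rho^{t-j}\|\bu_j-\bu'_j\|.
\]
The pair $(\pist,f)$ is $(C,\rho)$-E-IISS if the closed loop
$(\bx,\bu)\mapsto f(\bx,\pist(\bx)+\bu)$ is.
\end{definition}

\section{Main Results}\label{sec:results}

A family is \textbf{$O(1)$-regular} if all its experts and dynamics are
$O(1)$-Lipschitz and $O(1)$-smooth, and states and actions on expert trajectories
almost surely have norm $O(1)$.

\subsection{Simple Policies and Algorithms}

\begin{definition}
A policy $\pihat$ is \emph{$(L,M)$-simple} if $\mean[\pihat]$ is $L$-Lipschitz and
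$M$-smooth, and the law of $\bu-\mean[\pihat](\bx)$ under $\bu\sim\pihat(\bx)$ is the
same for all $\bx$. An algorithm is \emph{$(L,M)$-simple} if it always returns such a
policy, and \emph{proper} if it always returns one of the experts in $\cP$.
\end{definition}

\subsection{The Lower Bound for Simple Policies}

\begin{theorem}\label{thm:main}
Fix integers $k\ge1$ and $s\ge2$, and put $d=k+2$ and $\eps_n=n^{-s/k}$. There are an
$O(1)$-regular family $(\cP,D)$ with states and actions in $\R^d$, a $\cost\in\Clip$,
and constants $C_1,C_2>0$ depending only on $(k,s)$, with the following properties. For
every $(\pist,f)\in\cP$, both $f$ and $(\pist,f)$ are $(64,\frac12)$-E-IISS. Moreover,
for all $H\ge2$ and $n\ge1$:
\begin{itemize}
\item[(a)] Some proper algorithm has $\E[\Rexp(\pihat)]\le C_1\eps_n$ on every instance.
\item[(b)] For all $L,M\ge1$ and every $(L,M)$-simple algorithm, there is an instance on
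which
\[
\E[\Rcost(\pihat)]\ge C_2\min\{2^H\eps_n,\,1/M\}.
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:prob}
The cost in Theorem~\ref{thm:main} vanishes on all expert trajectories. There is a
constant $C_3>0$, depending only on $(k,s)$, such that for all $H\ge2$, $n\ge1$ and
$L,M\ge1$, every $(L,M)$-simple algorithm has an instance on which
\[
\Pr\big[\cost\ge C_3\min\{2^H\eps_n,\,1/M\}\big]\ge\tfrac1{32}.
\]
\end{theorem}

These imply the statements of SPJ, because $2^H\ge1.05^H$ and $1/M\ge1/(ML^2)$.
Theorem~\ref{thm:prob} gives Theorem~\ref{thm:main}(b) with $C_2=C_3/32$, since the cost
is nonnegative.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:prob}}\label{sec:proof}

\subsection{Lower Bound Construction}

\begin{construction}[Regression class]\label{con:reg}
Let $\Dreg$ be uniform on the cube $Q=[0,1/k)^k$. Define
$\phi(\bz)=c\prod_{i=1}^k\sin^4(\pi kz_i)$ on $\R^k$, with $c=c(k)\in(0,1]$ so small that
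$\phi$ is $1$-Lipschitz and $1$-smooth. For an integer $m\ge1$, the \emph{$m$-cells} are
the half-open cubes of the grid $(km)^{-1}\mathbb{Z}^k$. Exactly $m^k$ of them tile $Q$.
The class $\cG$ consists of all functions
\[
g(\bz)=m^{-s}\,\theta(\bz)\,\phi(m\bz),
\]
where $m\ge1$ and $\theta:\R^k\to\{\pm1\}$ is constant on each $m$-cell.
\end{construction}

The function $\phi(m\bz)$ and its first two derivatives vanish on the cell boundaries, so
each $g\in\cG$ is $C^2$ and has $g(\bzero)=0$. Since $s\ge2$, each $g$ is also
$1$-Lipschitz and $1$-smooth.

\begin{construction}[Control system]\label{con:sys}
Write a state as $\bx=(a,y,\bz)\in\R\times\R\times\R^k$. The family $\cP$ has one instance
for each $\sigma\in\{\pm1\}$, $g\in\cG$ and $\Delta\in(0,\frac14]$. With $b=y-\sigma a$
and $\bv_\sigma=\be_1+\sigma\be_2$, it is
\[
\pi_{\sigma,g}(\bx)=\big(b+g(\bz)\big)\be_1,\qquad
f_{\sigma,g,\Delta}(\bx,\bu)=4\big(\bu[1]-b-g(\bz)\big)\bv_\sigma+\Delta b\,\be_2.
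\]
The initial state is $\bx_1=(0,1,\bz)$ with $\bz\sim\Dreg$. The cost per step is
$\ell(\bx,\bu)=\min\{1,|a|\}$.
\end{construction}

In the coordinates $(a,b,\bz)$, one step of the dynamics is
\begin{equation}\label{eq:coords}
(a,b,\bz)\longmapsto\Big(4\big(\bu[1]-b-g(\bz)\big),\ \Delta b,\ \bzero\Big).
\end{equation}
Whatever the inputs, we therefore have $b_t=\Delta^{t-1}$, and $\bz_t=\bzero$ for $t\ge2$.
The expert keeps $a_t=0$ and pays no cost. Its trajectory is
\begin{equation}\label{eq:demo}
\bx_1=(0,1,\bz),\quad \bu_1=(1+g(\bz))\be_1,\qquad
\bx_t=\Delta^{t-1}\be_2,\quad\bu_t=\Delta^{t-1}\be_1\quad(t\ge2).
\end{equation}
Thus a demonstration reveals $\Delta$ and one pair $(\bz,g(\bz))$, and does not depend on
$\sigma$.

Now roll out a simple policy $\pihat$, and let $\mu$ be the first coordinate of
$\mean[\pihat]$. We may write $\bu_t[1]=\mu(\bx_t)+\zeta_t$, where, given $\pihat$, the
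variables $\zeta_1,\zeta_2,\dots$ are i.i.d.\ and independent of the instance, the sample
and $\bx_1$. The first step produces the error
\begin{equation}\label{eq:first}
a_2=4\big(\bu_1[1]-1-g(\bz)\big).
\end{equation}
After that, the rollout follows a scalar recursion in which $g$ does not appear:
\begin{equation}\label{eq:rec}
\bx_t=a_t\bv_\sigma+\Delta^{t-1}\be_2,\qquad
a_{t+1}=4\big(\mu(\bx_t)+\zeta_t-\Delta^{t-1}\big)\qquad(t\ge2).
\end{equation}

\subsection{The Compounding Error Argument}

Let $\sigma(\mu)$ be the sign of $\partial_1\mu(\bzero)\,\partial_2\mu(\bzero)$, taken to
be $+1$ if the product is zero. For this sign, the recursion tolerates only an
exponentially small range of initial errors.

\begin{lemma}\label{lem:key}
Let $\mu$ be $M$-smooth with $M\ge1$, and let $H\ge2$. Take $\sigma=\sigma(\mu)$,
$\Delta=1/(20M)$ and $0<r\le\Delta/20$. Fix real numbers $(\zeta_t)_{t\ge2}$ with
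$\zeta_2\le\zeta_3$. Call a value of $a_2$ \emph{safe} if the solution of \eqref{eq:rec}
has $|a_t|\le r$ for all $2\le t\le H$. Then any two safe values differ by at most
$2^{4-H}r$.
\end{lemma}

\begin{proof}
Safe values lie in $[-r,r]$, which settles the case $H\le3$. Let $H\ge4$, and let $(a_t)$
and $(a'_t)$ start from safe values. Regard $\mu$ as a function on the plane
$\bz=\bzero$. For $2\le t\le H$, the states $\bx_t$ and $\bx'_t$ lie in the disk $B$ of
radius $2\Delta$ about the origin. By smoothness,
\begin{equation}\label{eq:grad}
\|\nabla\mu(\bx)-\nabla\mu(\bzero)\|\le2M\Delta=\tfrac1{10}\qquad(\bx\in B).
\end{equation}

\emph{The gradient is large.} Put $\beta=\Delta-\Delta^2\ge19r$. Using \eqref{eq:rec} at
$t=2$ and $t=3$,
\[
\mu(\bx_2)-\mu(\bx_3)=\beta+\frac{a_3-a_4}{4}+(\zeta_3-\zeta_2)\ge\beta-\frac r2,
\qquad \|\bx_2-\bx_3\|\le\beta+3r.
\]
Since $\beta-r/2\ge\frac45(\beta+3r)$, the mean value theorem gives a point of $B$ at which
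$\|\nabla\mu\|\ge\frac45$. By \eqref{eq:grad}, $\|\nabla\mu(\bzero)\|\ge\frac7{10}$.

\emph{Differences double.} The choice of $\sigma$ gives
$|\langle\nabla\mu(\bzero),\bv_\sigma\rangle|
=|\partial_1\mu(\bzero)|+|\partial_2\mu(\bzero)|\ge\frac7{10}$. By \eqref{eq:grad},
$|\langle\nabla\mu,\bv_\sigma\rangle|\ge\frac{7-\sqrt2}{10}>\frac12$ throughout $B$. As
$\bx_t-\bx'_t=(a_t-a'_t)\bv_\sigma$, the mean value theorem yields
\[
|a_{t+1}-a'_{t+1}|=4\,|\mu(\bx_t)-\mu(\bx'_t)|\ge2\,|a_t-a'_t|\qquad(2\le t<H).
\]
Hence $2^{H-2}|a_2-a'_2|\le|a_H-a'_H|\le2r$.
\end{proof}

\subsection{Lower Bound on the Execution Error}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
Let $\gamma=\gamma(k)$ be a median of $\phi(\bz)$ for $\bz\sim\Dreg$. It is positive because
$\phi>0$ almost everywhere. Set
\[
C_3=\min\{4^{-s-1}\gamma,\tfrac1{400}\},\quad r=C_3\min\{2^H\eps_n,\tfrac1M\},\quad
\Delta=\tfrac1{20M},\quad m=\lceil(2n)^{1/k}\rceil.
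\]
Then $r\le\Delta/20$, $m^k\ge2n$ and $m^{-s}\ge4^{-s}\eps_n$.

Draw an instance with this $m$ and $\Delta$ by choosing $\sigma$ and the signs $\theta$ of the
$m^k$ cells in $Q$ independently and uniformly, with $\theta=1$ outside $Q$. Run the algorithm,
and roll out $\pihat$ from a fresh state $\bx_1=(0,1,\bz)$. Each of the following events has
probability at least $\frac12$ given the preceding ones.
\begin{itemize}
\item[(i)] $\phi(m\bz)\ge\gamma$. By periodicity, $\phi(m\bz)$ has the same law as $\phi(\bz)$.
\item[(ii)] No demonstration starts in the cell of $\bz$. For each $\bz$, this fails with
probability at most $n/m^k$.
\item[(iii)] $\sigma=\sigma(\mu)$. By \eqref{eq:demo}, $\sigma$ is independent of the sample,
$\pihat$ and $\bz$.
\item[(iv)] $\zeta_2\le\zeta_3$. These two variables are conditionally i.i.d.
\end{itemize}
Condition on $\sigma$, the sample, $\pihat$, $\bz$ and all the $\zeta_t$, and suppose that
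(i)--(iv) hold. This fixes $\bu_1[1]$ and the set of safe values. By (ii), the sign
$\theta(\bz)$ is still uniform. By \eqref{eq:first} and (i), its two possibilities give values
of $a_2$ at distance
\[
8m^{-s}\phi(m\bz)\ge8\cdot4^{-s}\gamma\,\eps_n>16\,C_3\eps_n\ge2^{4-H}r.
\]
By Lemma~\ref{lem:key}, at least one of them is unsafe, and an unsafe value has $\cost\ge r$.
So $\Pr[\cost\ge r]\ge2^{-5}$ for the random instance, and therefore for some fixed instance.
\end{proof}

\subsection{Upper Bound on the Expert-Distribution Error}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The functions $\bz\mapsto m^{-s}\phi(m\bz)$, $m\ge1$, are real analytic and have distinct
positive maxima. Hence their values at almost every $\bz$ are positive and pairwise distinct.
Almost surely, then, each observed pair $(\bz,g(\bz))$ determines both $m$ and the sign of the
cell containing $\bz$.

The algorithm forms $\hat g\in\cG$ from this $m$, the observed signs, and the sign $+1$ on all
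other cells. It returns $\pihat=\pi_{1,\hat g}$. (On the exceptional null set of samples it
returns any fixed expert.) By \eqref{eq:demo}, this policy agrees with the expert on expert
states at all times $t\ge2$, and
\[
\Rexp(\pihat)=\|\hat g-g\|_{L_2(\Dreg)}.
\]
The error $|\hat g-g|$ is zero on observed cells and at most $2m^{-s}$ on the others. Writing
$\lambda=n/m^k$, we get
\[
\E[\Rexp(\pihat)^2]\le4m^{-2s}(1-m^{-k})^n\le4\eps_n^2\,\lambda^{2s/k}e^{-\lambda}.
\]
Jensen's inequality gives the claim with
$C_1=2\sup_{\lambda>0}\lambda^{s/k}e^{-\lambda/2}<\infty$.
\end{proof}

\subsection{Regularity Conditions}\label{sec:regular}

It remains to check regularity and stability. The only nonlinear term in
Construction~\ref{con:sys} is $g$, so the experts are $2$-Lipschitz and $1$-smooth, and the
dynamics are $12$-Lipschitz and $6$-smooth. On $Q$ we have $|g(\bz)|\le\|\bz\|\le1$, so all
states and actions in \eqref{eq:demo} have norm at most $2$.

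For stability, use the norm $N(\bx)=|a|+16|b|+8\|\bz\|$, which satisfies
$\frac12\|\bx\|\le N(\bx)\le32\|\bx\|$. By \eqref{eq:coords} and $\Delta\le\frac14$,
\begin{align*}
N\big(f(\bx,\bu)-f(\bx',\bu')\big)
&\le4\|\bu-\bu'\|+(4+16\Delta)|b-b'|+4\|\bz-\bz'\|\\
&\le4\|\bu-\bu'\|+\tfrac12N(\bx-\bx').
\end{align*}
The closed loop is $(a,b,\bz)\mapsto(4\bu[1],\Delta b,\bzero)$, which obeys the same inequality.
Iterating shows that both systems are $(64,\frac12)$-E-IISS. This completes the proof of
Theorems~\ref{thm:main} and~\ref{thm:prob}.\qed

\section{Discussion}\label{sec:discussion}

As in SPJ, the difficulty comes from the restriction to simple policies. Consider the
time-dependent policy that plays $\pi_{1,\hat g}$ once and then replays the demonstrated actions
$\Delta^{t-1}\be_1$ in open loop. By \eqref{eq:coords} it has $a_2=4(\hat g-g)(\bz)$ and $a_t=0$
for $t\ge3$, so its expected cost is at most $4C_1\eps_n$ at every horizon.
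Construction~\ref{con:sys} is thus also a small example of the benefit of open-loop execution.

We have not addressed the separate results of SPJ on state-dependent noise, unstable dynamics and
well-spread data. It would be interesting to know whether the scalar recursion also shortens the
first of these.

\begin{thebibliography}{99}

\bibitem[Cao and Xie(2026)]{cao2026}
H.~Cao and T.~Xie. Understanding behavior cloning with action quantization.
arXiv:2603.20538, 2026.

\bibitem[Carbery and Wright(2001)]{carbery2001}
A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex
bodies in $\R^n$. \emph{Mathematical Research Letters}, 8:233--248, 2001.

\bibitem[de~Haan et~al.(2019)]{dehaan2019}
P.~de~Haan, D.~Jayaraman, and S.~Levine. Causal confusion in imitation learning.
In \emph{NeurIPS}, 2019.

\bibitem[Foster et~al.(2024)]{foster2024}
D.~J. Foster, A.~Block, and D.~Misra. Is behavior cloning all you need? Understanding horizon in
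imitation learning. In \emph{NeurIPS}, 2024.

\bibitem[Jin et~al.(2017)]{jin2017}
C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I. Jordan. How to escape saddle points
efficiently. In \emph{ICML}, 2017.

\bibitem[Krieg et~al.(2021)]{krieg2021}
D.~Krieg, E.~Novak, and M.~Sonnleitner. Recovery of Sobolev functions restricted to iid sampling.
arXiv:2108.02055, 2021.

\bibitem[Lazzati et~al.(2026)]{lazzati2026}
F.~Lazzati, K.~Stachowicz, W.~Chen, A.~M. Metelli, A.~Wagenmaker, and S.~Levine. Why does action
chunking improve behavioral cloning performance in robotic control? arXiv:2608.02547, 2026.

\bibitem[Rajaraman et~al.(2020)]{rajaraman2020}
N.~Rajaraman, L.~F. Yang, J.~Jiao, and K.~Ramchandran. Toward the fundamental limits of imitation
learning. In \emph{NeurIPS}, 2020.

\bibitem[Ross and Bagnell(2010)]{ross2010}
S.~Ross and J.~A. Bagnell. Efficient reductions for imitation learning. In \emph{AISTATS}, 2010.

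\bibitem[Simchowitz et~al.(2025)]{spj2025}
M.~Simchowitz, D.~Pfrommer, and A.~Jadbabaie. The pitfalls of imitation learning when actions are
continuous. In \emph{COLT}, PMLR 291:5248--5351, 2025. arXiv:2503.09722.

\bibitem[Spencer et~al.(2021)]{spencer2021}
J.~Spencer, S.~Choudhury, A.~Venkatraman, B.~Ziebart, and J.~A. Bagnell. Feedback in imitation
learning: The three regimes of covariate shift. arXiv:2102.02872, 2021.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Tu et~al.(2022)]{tu2022}
S.~Tu, A.~Robey, T.~Zhang, and N.~Matni. On the sample complexity of stability constrained
imitation learning. In \emph{L4DC}, 2022. arXiv:2102.09161.

\bibitem[Wen et~al.(2020)]{wen2020}
C.~Wen, J.~Lin, T.~Darrell, D.~Jayaraman, and Y.~Gao. Fighting copycat agents in behavioral
cloning from observation histories. In \emph{NeurIPS}, 2020.

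\bibitem[Zhang et~al.(2026)]{zhang2026}
T.~T. Zhang, D.~Pfrommer, C.~Pan, N.~Matni, and M.~Simchowitz. Action chunking and exploratory
data collection yield exponential improvements in behavior cloning for continuous control.
In \emph{ICLR}, 2026. arXiv:2507.09061.

\end{thebibliography}

\section*{Addendum: The Minimax Formulation}

This addendum is not needed for Theorems~\ref{thm:main} and~\ref{thm:prob}. It shows that
Lemma~\ref{lem:key} also gives the detailed theorem of SPJ.

Let $\Dreg$ now be any distribution on the unit ball of $\R^k$. Let $\cG$ be any convex class of
$1$-Lipschitz, $1$-smooth functions on $\R^k$ that are bounded by $1$ on that ball. Redefine
\[
\eps_n=\inf_{\hat g}\sup_{g\in\cG}\E\|\hat g-g\|_{L_2(\Dreg)},
\]
where $\hat g$ is computed from $n$ independent noiseless examples. The problem is
\emph{$(\kappa,\delta)$-typical} if, for every $n$ and every $\eps<\kappa\eps_n$,
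\[
\inf_{\hat y}\sup_{g\in\cG}\Pr\big[|\hat y-g(\bz)|>\eps\big]>\delta,
\]
where $\hat y$ ranges over randomized predictions made from $n$ examples and a fresh point
$\bz\sim\Dreg$. Dynamics $f$ are \emph{$C$-one-step controllable} if for all $\bx,\bx'$ there is
a $\bu$ with $f(\bx,\bu)=\bx'$ and $\|\bu\|\le C(1+\|\bx\|+\|\bx'\|)$.

\begin{detailed}
Let $(\cG,\Dreg)$ be as above and $(\kappa,\delta)$-typical. There are an $O(1)$-regular family in
dimension $d=k+2$ and a $\cost\in\Clip$ that vanishes on its expert trajectories, such that every
$f$ and $(\pist,f)$ is $(O(1),\frac12)$-E-IISS, every $f$ is $O(1)$-one-step controllable, and
the following hold for all $n\ge1$ and $H\ge2$.
\begin{itemize}
\item[(a)] The minimax value of $\E[\Rexp]$ is exactly $\eps_n$, both over all algorithms and over
proper algorithms. The same is true over $(L,M)$-simple algorithms once $L$ and $M$ exceed a
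universal constant.
\item[(b)] For all $L,M\ge1$, every $(L,M)$-simple algorithm has an instance on which
\[
\Pr[\cost\ge r]\ge\delta/4,\qquad r=\min\{2^{H-3}\kappa\eps_n,\ 1/(400M)\}.
\]
\end{itemize}
\end{detailed}

SPJ bound the value in (a) between a constant times $\eps_n$ and $\eps_{n/3}+Ce^{-cn}$. Their
threshold in (b) is $c\min\{(17/16)^{H-2}\kappa\eps_n,1/(L^2Md)\}$, at probability $c\delta$, for
universal constants $c,C$.

\begin{proof}
\emph{Construction.} Fix a smooth $\psi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on
$[4,\infty)$. The cutoff $\chi(\bw)=\psi(\|\bw\|^2)$ is $O(1)$-Lipschitz and $O(1)$-smooth in every
dimension. We make two changes to Construction~\ref{con:sys}.

First, fix $\bz_0\in\R^k$ of norm $3$, start from $\bx_1=(0,1,\bz_0+\bz)$ with $\bz\sim\Dreg$, and
replace $g$ in the expert and the dynamics by $\tilde g(\bw)=\chi(\bw-\bz_0)g(\bw-\bz_0)$. Then
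$\tilde g(\bzero)=0$ and $\tilde g(\bz_0+\bz)=g(\bz)$. Since $|g|\le2$ on the ball of radius $2$,
the function $\tilde g$ is $K$-Lipschitz and $K$-smooth for a universal $K\ge1$.

Second, write $\bu^\perp=\bu-\bu[1]\be_1$ and add the term $h(\bu)=(1-\chi(\bu^\perp))\bu^\perp$ to
$f$. Use the cost per step $\min\{1,(a^2+\|\bu^\perp\|^2)^{1/2}\}$. The new term vanishes when
$\|\bu^\perp\|\le1$. So demonstrations are still given by \eqref{eq:demo}, apart from the shift
$\bz_0$, and every rollout of total cost below $1$ still obeys \eqref{eq:first} and \eqref{eq:rec}.

\emph{Regularity.} The map $h$ is $O(1)$-Lipschitz and $O(1)$-smooth, and it is unchanged when an
expert action is added to $\bu$. The argument of Section~\ref{sec:regular} therefore applies with
$N(\bx)=|a|+16|b|+8K\|\bz\|$ and a larger universal coefficient on $\|\bu-\bu'\|$. To steer $\bx$ to
$\bx'=(a',y',\bz')$, take $\bu[1]=a'/4+b+\tilde g(\bz)$, which matches the first coordinate. What
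remains is a displacement $\bw\perp\be_1$ of norm $O(\|\bx\|+\|\bx'\|)$. By the intermediate value
theorem along the ray through $\bw$, we can solve $h(\bu)=\bw$ with $\|\bu^\perp\|\le\|\bw\|+2$.

\emph{Part (a).} For fixed $\Delta$, a regression example determines a demonstration. Any IL
algorithm thus gives a regression estimator: let $\hat g(\bz)$ be the mean of $\bu_1[1]-1$ under
$\pihat$ at $(0,1,\bz_0+\bz)$. By Jensen's inequality its $L_2$ error is at most $\Rexp(\pihat)$. So
the minimax value over all algorithms is at least $\eps_n$.

Conversely, each demonstration contains a regression example. Take any regression estimate and
project it onto the closure of $\cG$ in $L_2(\Dreg)$. By convexity this does not increase its error.
Choose $\hat g\in\cG$ arbitrarily close to the projection, and return the expert with parameters
$\sigma=1$ and $\hat g$. Its value of $\Rexp$ is $\|\hat g-g\|_{L_2(\Dreg)}$, so the minimax value
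over proper algorithms is at most $\eps_n$. Proper algorithms are $(O(1),O(1))$-simple, which gives
the last claim.

\emph{Part (b).} We may assume $\eps_n>0$. Set $\Delta=1/(20M)$. We turn the algorithm into a
predictor as follows. Convert the examples into demonstrations, compute $\pihat$, and draw $\bu_1$
at the state $(0,1,\bz_0+\bz)$. Draw the noise $(\zeta_t)_{t\ge2}$ of $\pihat$ conditioned on
$\zeta_2\le\zeta_3$. The safe values of Lemma~\ref{lem:key} form a compact set determined by $\mu$ and
this noise. Let $a_*$ be its least element, or $0$ if it is empty, and predict
\[
\hat y=\bu_1[1]-1-a_*/4.
\]
With $a_2$ as in \eqref{eq:first}, we have $\hat y-g(\bz)=(a_2-a_*)/4$. If $a_2$ is safe, the lemma
gives $|\hat y-g(\bz)|\le2^{2-H}r\le\kappa\eps_n/2$. By typicality, there is a $g$ for which $a_2$ is
unsafe with probability greater than $\delta$.

Run the algorithm on the instance with this $g$ and a uniform $\sigma$. Given the sample, $\pihat$,
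$\bz$ and $\bu_1$, the event $F=\{\sigma=\sigma(\mu),\ \zeta_2\le\zeta_3\}$ has probability at least
$\frac14$, and conditioned on $F$ the noise has the law used by the predictor. So with probability at
least $\delta/4$, the event $F$ occurs and $a_2$ is unsafe. In that case $\cost\ge r$, because a rollout
of smaller cost would obey \eqref{eq:rec} and have $|a_t|<r$ throughout. One of the two values of
$\sigma$ gives the required instance.
\end{proof}

SPJ remark, outside their theorem, that in their system the steering input is unique and smooth in
$(\bx,\bx')$. Our system meets their definition of one-step controllability but lacks this further
property, because $h$ vanishes near the origin.

\end{document}
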